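# THE PRICE OF A ROLLING CONTEXT IN AMORTIZED OPINION MODERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A policy pretrained to imitate posterior sampling can choose depolarizing interventions from aggregate feedback, but it reads only a finite context. When deployment outlasts that context, a natural remedy is to keep the $W$ latest rounds. We determine what this costs when the imitation is perfect, the prior is correct and opinions never move. In effective dimension $d$, the worst case Bayes regret past the context is $\tilde\Theta(\min\{T,\ dT^2/W^{3/2}\})$. The bounds match within a factor $\mathcal O(\sqrt{\log W})$ for large $d$, $W\ge d^{20}$ and horizons up to $W^{\Omega(d)}$. On the hard instance, which lies inside the Friedkin-Johnsen model, the sampler finds the optimal intervention, abandons it once its early mistakes leave the buffer, and then gets steadily worse. Clearing the buffer every $W$ rounds costs only $\tilde{\mathcal O}(dT/\sqrt W)$. A rolling buffer attains the same rate if the sampler reads its own past actions as evidence.

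## 1 INTRODUCTION

A platform that reduces polarization by strengthening links must often do so without seeing anyone's opinion. Cinus et al. (2026) cast this as a bandit problem in the model of Friedkin & Johnsen (1990). Anonymous (2027), henceforth the source paper, reduces it under homophily to a low dimensional linear bandit. It then bounds the regret of a pretrained policy by that of posterior sampling plus an imitation error.

One step of that deployment has not been analyzed. The policy in Appendix F of the source paper is pretrained on contexts of at most 200 randomly chosen interventions. Its distance from posterior sampling is measured over 200 rounds, and it is also run for 2000 rounds on a rolling buffer. **If pretraining were perfect, how long would its guarantee survive once the buffer starts to roll?**

One might expect it to survive indefinitely. A rolling buffer always holds at least as many observations as one cleared every $W$ rounds, and clearing costs $\tilde{\mathcal O}(d/\sqrt W)$ per round. We show that this expectation is wrong.

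- We prove that rolling posterior sampling has Bayes regret $\tilde{\mathcal O}(d\sqrt T+dT^2/W^{3/2})$ for every prior and pool (Theorem 1).
- We show that the quadratic term is attained, including its dependence on $d$ (Theorem 2). At a fixed rank and for every large $W$, there is an instance whose regret per round becomes constant after about $W^{3/2}$ rounds.
- We show that conditioning on the actions in the buffer, as well as on the rewards, removes the quadratic term (Theorem 3).

## 2 Related work

**Amortized decision making.** Supervised pretraining recovers posterior sampling when the actions in a context depend only on that context (Lee et al., 2023; see also Lin et al., 2024). A rolled buffer violates this condition, since its actions depend on evicted observations. Ortega et al. (2021) show that sequence models can delude themselves by treating their own actions as evidence. We find that, with a finite context, refusing to do so can also cause failure.

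**Posterior sampling.** The Bayes guarantees of Russo & Van Roy (2014; 2016) condition on the whole history, as does the competitive bound of Sellke & Valiant (2026) for independent arms. Known failures involve a worst case parameter, a wrong prior or noise model, or a changing environment (Hamidi & Bayati, 2020; Simchowitz et al., 2021; Zhang, 2022; Liu et al., 2023). Our lower bound uses none of these.

**Sliding windows.** Windowed Thompson sampling has been analyzed with independent Beta priors (Trovò et al., 2020), and windowed optimism for linear bandits (Cheung et al., 2019). Our upper bounds borrow the blockwise elliptical potential of the latter and the regret decomposition of Russo & Van Roy (2014). We know of no earlier characterization of exact windowed sampling under general priors.

## 3 Problem formulation and structure

### 3.1 The Friedkin-Johnsen bandit

A connected graph on $V$ has Laplacian $L$. Each arm $a$ in a finite pool raises the weights of some pairs, producing $L_a$. Innate opinions satisfy $\mathbf 1^\top s=0$ and $\|s\|^2=|V|$, and the index to be minimized is $s^\top(I+L_a)^{-1}s$.

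Under *homophily of rank $r$*, $s$ lies in the span of the $r$ leading nontrivial eigenvectors $U$ of $L$. The index is then the inner product of $U^\top(I+L_a)^{-1}U$ with $U^\top ss^\top U$. In coordinates on the span of the arm matrices it becomes

$$\mu_a(\theta)=\varphi_a^\top\theta,\qquad \varphi_a,\theta\in\mathbb R^d,$$

where $d\le r(r+1)/2$ is the effective dimension.

The parameter $\theta$ is drawn once from a known prior $\pi$. Round $t$ returns $y_t=\mu_{a_t}(\theta)+\zeta_t$, in units where the independent noise is $\mathcal N(0,1)$. We call the points $\vartheta$ in the support of $\pi$ *models*, and assume that all values $\mu_a(\vartheta)$ lie in an interval of length $\Delta\ge1$. Each model has a designated minimizer $a^\star(\vartheta)$, and

$$\mathrm{Regret}_T=\sum_{t\le T}g_t,\qquad g_t=\mu_{a_t}(\theta)-\min_a\mu_a(\theta).$$

Expectations include the draw of $\theta$.

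### 3.2 Rolling posterior sampling

The buffer at round $t$ holds the pairs $(a_u,y_u)$ for $u\in I_t=\{u\ge1:t-W\le u<t\}$. *Rolling posterior sampling* draws $\tilde\theta_t$ from

$$\rho_t(d\vartheta)\ \propto\ \pi(d\vartheta)\exp\Big(-\tfrac12\sum_{u\in I_t}\big(y_u-\mu_{a_u}(\vartheta)\big)^2\Big)\tag{1}$$

and plays $a^\star(\tilde\theta_t)$.

This is the ideal outcome of the source paper's pretraining. On contexts of uniformly random arms, the minimizer of cross entropy against the optimal arm is the law of $a^\star(\vartheta)$ under (1).

### 3.3 Expressiveness of the objective

Homophily restricts the dimension of the problem, and imposes little else.

**Proposition 1 (Exact realization).** Every linear bandit in $\mathbb R^m$ with finitely many arms and models is, up to a known additive constant, a Friedkin-Johnsen bandit under homophily of rank $m+2$, with effective dimension at most $m+1$.

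## 4 Bayes regret beyond the context

Throughout, $C$ denotes an absolute constant that may change between appearances. Proofs are in Appendix B.

### 4.1 A certificate for every prior

**Theorem 1 (Regret under a rolling context).** For every prior, pool, $W$ and $T$, rolling posterior sampling satisfies

$$\mathbb E[\mathrm{Regret}_T]\ \le\ C\Delta\,d\log(2W)\Big(\sqrt T+\frac{T^2}{W^{3/2}}\Big).$$

Once the buffer rolls, the sample need not have the law of $\theta$, so the usual comparison with the optimal arm is unavailable. We compare with the arms in the buffer instead. The sampled model fits those arms and prefers its own choice to each of them. Hence the gap can grow by only $\tilde{\mathcal O}(d/\sqrt W)$ per turnover of the buffer.

### 4.2 A matching instance

These small losses can accumulate at the full rate.

**Theorem 2 (Loss of a learned optimum).** There are absolute constants $c>0$ and $d_0\ge2/c$ with the following property. For all $d\ge d_0$ and $W\ge d^{20}$, there is a Friedkin-Johnsen instance with $\Delta=3$, unique optimal arms, and rank and effective dimension at most $d$, on which rolling posterior sampling behaves as follows.

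(i) With probability at least $0.9$, it plays the optimal arm in every round of $(\sqrt W,W]$ and in no round of $(W+\sqrt W,W^{cd}]$.

(ii) For all $2W\le T\le W^{cd}$,

$$\mathbb E[\mathrm{Regret}_T]\ \ge\ c\min\Big\{T,\ \frac{d\sqrt{\log W}\;T^2}{W^{3/2}}\Big\}.$$

With the trivial bound $\Delta T$, the two theorems determine the worst case regret in this range up to a factor $\mathcal O(\sqrt{\log W})$. A context of length $W$ therefore supports a horizon of $\tilde\Theta(W^{3/2}/d)$ before regret can become linear.

The instance combines two mechanisms.

**A coincidence of the sampler's own making.** A genuine model has two secret keys, each from a set of size $N$, and it penalizes wrong guesses. The sampler soon learns both. After its mistakes are evicted, (1) sees two correct guesses with no search behind them, a coincidence of probability $N^{-2}$. It prefers a decoy model that checks only one key and needs a coincidence of probability $N^{-1}$. This is the usual Occam factor (MacKay, 1992). The two surviving kinds of decoy each replay one key, so both keys stay in the buffer and the illusion persists.

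**A descending staircase.** Each decoy recommends an arm slightly worse than the average arm in the buffer. Its overoptimism is concentrated on one of $\Theta(d)$ coordinates, and some such coordinate is always rare in the buffer. The Occam factor is then large enough to pay for a descent of order $d\sqrt{\log W/W}$ per turnover.

## 5 Method

Two changes to the deployment avoid the quadratic term. The first is to clear the buffer every $W$ rounds. Each block is then a fresh run of exact posterior sampling, and the standard bound applies.

The second keeps the buffer rolling. Define *calibrated sampling* inductively in $t$. Draw $\tilde\theta_t$ from the conditional law of $\theta$ given the buffer, computed under the process that this policy itself generates, and play $a^\star(\tilde\theta_t)$. Its action law minimizes cross entropy on the policy's own rollouts, with $t$ as an additional input.

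**Theorem 3 (Regret of calibrated sampling).** For every prior, pool and $T\ge W$, calibrated sampling satisfies

$$\mathbb E[\mathrm{Regret}_T]\ \le\ C\Delta\,d\log(2W)\,\frac{T}{\sqrt W}.$$

## 6 Conclusion

Perfect imitation of posterior sampling on short random contexts does not guarantee good long deployments. Rolling the context can make regret grow quadratically, until a constant fraction of the reward range is lost in every round. The cause is the information about evicted observations that survives in the actions. Clearing the buffer removes that information, and pretraining on the policy's own rollouts accounts for it.

## A NOTATION AND BACKGROUND FACTS

The error of a model on the buffer is the vector

$$h_t(\vartheta)=\big(\mu_{a_u}(\vartheta)-\mu_{a_u}(\theta)\big)_{u\in I_t}.$$

Inner products and norms of such vectors run over $I_t$. Then $\rho_t\propto\pi e^{\ell_t}$, where $\ell_t=\langle\zeta,h_t\rangle-\frac12\|h_t\|^2$ and $\ell_t(\theta)=0$. The *spread* of a finite sequence is its maximum minus its minimum. We use four standard facts.

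(F1) If $v_u$ is bounded and determined before $\zeta_u$ is drawn, then $\mathbb E[\exp(\lambda\langle\zeta,v\rangle-\lambda^2\|v\|^2/2)\mid\theta]=1$ for all real $\lambda$.

(F2) In a $d$ dimensional normed space, a set of diameter $R$ splits into at most $(1+4R/\varepsilon)^d$ cells of diameter at most $\varepsilon$.

(F3) There is a distribution $\nu$ on arms such that $\Sigma=d\sum_a\nu_a\varphi_a\varphi_a^\top$ satisfies $\varphi_a^\top\Sigma^{-1}\varphi_a\le1$ for all $a$ (Kiefer & Wolfowitz, 1960).

(F4) For this $\Sigma$ and any arms $a_1,\dots,a_n$, put $\Sigma_j=\Sigma+\sum_{i<j}\varphi_{a_i}\varphi_{a_i}^\top$. Then $\sum_j\varphi_{a_j}^\top\Sigma_j^{-1}\varphi_{a_j}\le2d\log(1+n)$ (Abbasi-Yadkori et al., 2011).

## B Full proofs and technical derivations

**Proof of Proposition 1.** Put $r=m+2$, $R=\max\|\vartheta\|$ and $w_\vartheta=(1,\vartheta,\sqrt{R^2-\|\vartheta\|^2})$. Placing $\varphi_a/2$ in the first row and column gives a symmetric $S_a$ with $w_\vartheta^\top S_aw_\vartheta=\varphi_a^\top\vartheta$.

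Let $|V|$ be a large power of two. Let $U$ consist of $r$ nonconstant columns of the normalized Walsh matrix, and let $\Pi$ project onto $\mathbf 1^\perp$. The rows of $U$ have squared norm $r/|V|$. Hence, for symmetric $E$ with $\|E\|<1/r$, the matrix $\Pi+UEU^\top$ is the Laplacian of a complete graph with positive weights. Set

$$L=\Pi-\frac{UU^\top}{4r},\qquad L_a=2\Pi+UE_aU^\top,\qquad E_a=\Big(\frac I3+\frac{1+R^2}{|V|}S_a\Big)^{-1}-3I.$$

The leading nontrivial eigenspace of $L$ is spanned by $U$. For large $|V|$ we have $\|E_a\|\le1/(2r)$, so $L_a-L$ only adds weight. The opinions $s=\sqrt{|V|/(1+R^2)}\,Uw_\vartheta$ are correctly normalized, and their index is $|V|/3+\varphi_a^\top\vartheta$. All arm matrices lie in the span of $I$ and the $S_a$. ■

### B.1 Upper bounds

The first lemma adapts the usual prior mass and covering argument for posterior concentration.

**Lemma 1 (Samples fit the buffer).** Under any policy, $\mathbb E\int\|h_t\|^2d\rho_t\le\beta:=Cd\log(2W\Delta)$.

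*Proof.* By (F2), split the models into $N_0\le(5W\Delta^2)^d$ cells of diameter at most $1/(W\Delta)$ in the norm $\max_a|\mu_a(\cdot)|$. Let

$$G=\sup_\vartheta\big(|\langle\zeta,h_t(\vartheta)\rangle|-\tfrac14\|h_t(\vartheta)\|^2\big).$$

Over one representative per cell, (F1) with $\lambda=\pm\frac12$ bounds the expected maximum by $2\log(2N_0)$. Moving within a cell changes the first term by at most $\frac1W\sum_{u\in I_t}|\zeta_u|$ and the second by at most $\frac12$. So $\mathbb EG\le2\log(2N_0)+2$.

Everywhere $\ell_t\le G-\frac14\|h_t\|^2$, and on the cell $Q$ containing $\theta$ we have $\ell_t\ge-G-1$. Nonnegativity of $\mathrm{KL}(\rho_t\|\pi)$ gives

$$G-\tfrac14\int\|h_t\|^2d\rho_t\ \ge\ \int\ell_t\,d\rho_t\ \ge\ \log\int e^{\ell_t}d\pi\ \ge\ \log\pi(Q)-G-1.$$

Take expectations and use $\mathbb E[-\log\pi(Q)]\le\log N_0$. ■

**Lemma 2 (From fit to prediction).** Let $\tilde\theta_t$ be random models with $\mathbb E\|h_t(\tilde\theta_t)\|^2\le4\beta$, and put $\xi_t=|\mu_{a_t}(\tilde\theta_t)-\mu_{a_t}(\theta)|$. Over any block of $n\le W$ consecutive rounds,

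$$\mathbb E\sum_t\xi_t\le C\Delta d\sqrt n\log(2W).$$

*Proof.* Build $\Sigma_t$ as in (F4) from the earlier rounds of the block. These all belong to $I_t$, so

$$\xi_t^2\le\big(d\Delta^2+\|h_t(\tilde\theta_t)\|^2\big)\,\varphi_{a_t}^\top\Sigma_t^{-1}\varphi_{a_t}.$$

Cauchy-Schwarz and (F4) bound the expected sum by $\sqrt{n(d\Delta^2+4\beta)\cdot2d\log(1+W)}$. ■

**Proof of Theorem 1.** For $t\le W$, (1) is the exact posterior, so $\tilde\theta_t$ has law $\pi$. Hence $\mathbb E\mu_{a_t}(\tilde\theta_t)=\mathbb E\min_a\mu_a(\theta)$ and $\mathbb Eg_t\le\mathbb E\xi_t$. Lemmas 1 and 2 settle the case $T\le W$.

For $t>W$, the arm $a_t$ minimizes the sampled model, so

$$\mu_{a_t}(\tilde\theta_t)\le\frac1W\sum_{u\in I_t}\mu_{a_u}(\tilde\theta_t)\le\frac1W\sum_{u\in I_t}\mu_{a_u}(\theta)+\frac{\|h_t(\tilde\theta_t)\|}{\sqrt W}.$$

Put $\Psi_t=\sum_{j=0}^{W-1}(1-j/W)g_{t-j}$, with $g_u=0$ for $u\le0$. Then, for $t>W$,

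$$\Psi_t-\Psi_{t-1}=g_t-\frac1W\sum_{u\in I_t}g_u\ \le\ \xi_t+\frac{\|h_t(\tilde\theta_t)\|}{\sqrt W}.$$

Also $\Psi_t\le\mathrm{Regret}_W$ for $t\le W$. Summing over blocks with Lemmas 1 and 2 gives, for all $t\le T$,

$$\mathbb E\Psi_t\le C\lceil T/W\rceil\,\Delta d\sqrt W\log(2W).$$

The regret of the $\lceil W/2\rceil$ rounds ending at $t$ is at most $2\Psi_t$. At most $\lceil2T/W\rceil$ such intervals cover the horizon. ■

**Proof of Theorem 3.** Given the buffer, draw an auxiliary $\hat\theta\sim\rho_t$ independently. Calibration implies that $(\text{buffer},\hat\theta,\tilde\theta_t)$ and $(\text{buffer},\hat\theta,\theta)$ have the same law. By Lemma 1, both $\|h_t(\hat\theta)\|^2$ and $\|h_t(\hat\theta)-h_t(\tilde\theta_t)\|^2$ therefore have mean at most $\beta$. It follows that $\mathbb E\|h_t(\tilde\theta_t)\|^2\le4\beta$.

Moreover $\tilde\theta_t$ has law $\pi$ in every round, so $\mathbb Eg_t\le\mathbb E\xi_t$. Apply Lemma 2 to $\lceil T/W\rceil$ blocks. ■

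### B.2 The lower bound

We first record a stability property of moving averages, proved by Doeblin's minorization argument.

**Lemma 3 (Moving averages stay narrow).** Suppose $x_t=\frac1W\sum_{u=t-W}^{t-1}x_u+z_t$, where all $z_t$ lie in an interval $J\ni0$ of length $z$. If the initial $W$ values have spread at most $2ez$, then any $W$ consecutive values have spread at most $3ez$.

*Proof.* Consider a block of $W$ values following a block of spread $\omega$. Write $x=x'+x''$, where $x'$ continues the old block without forcing and $x''$ is the response to the forcing from zero. By induction, the $j$th value of $x''$ lies in $(1+1/W)^{j-1}J\subseteq eJ$.

The $j$th new value of $x'$ is a convex combination of the old values. The $i$th oldest has weight at least $1/W$ when $j\le i$. When $j>i$, it has weight at least $i/W^2$ through the first $i$ new values. So all these combinations share a total weight of at least $\sum_ii/W^2\ge\frac12$.

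The new block thus has spread at most $\omega/2+ez$, which preserves the bound $2ez$. The two blocks together have spread at most $\omega+ez$. ■

**Proof of Theorem 2.** By Proposition 1 it suffices to build a finite linear bandit of dimension at most $d-2$. All limits below are as $d\to\infty$, uniformly in $W\ge d^{20}$.

*Parameters.* Set

$$D=\lfloor d/43\rfloor,\quad H=20D,\quad q=\lceil W^{1/20}\rceil,\quad N=q^D,\quad \Lambda=\log N,\quad A=\Lambda/40,$$

$$\epsilon=\frac{\sqrt{A/W}}{D},\quad \delta=\frac{\epsilon\sqrt D}{2100},\quad k_{\max}=\lfloor1/\delta\rfloor,\quad \gamma=\frac1{Dq^2},\quad n=\lfloor\sqrt W/2\rfloor.$$

Then $A\asymp d\log W$, $\delta\asymp\sqrt{\log W/W}$ and $\gamma\ge W^{-3/20}/4$. For large $d$,

$$\epsilon\le\frac\delta3,\quad 6\delta H\le\gamma,\quad D\le k_{\max}\le\frac W2-1,\quad n\gamma^2\ge384\Lambda,\quad \frac{d\log W}{\gamma\sqrt n}=o(1).\tag{2}$$

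*Arms.* The *keys* are the $N$ points of $\{1,\dots,q\}^D/(q\sqrt D)$. Squared distances between distinct keys lie in $[\gamma,1]$. An arm has a *depth* $x$ and two slots.

- A *top arm* has depth $0$ and a key in each slot.
- A *stair arm* has depth in $\{D,\dots,k_{\max}+D\}$ and a key in exactly one slot.

The pool contains all such arms. Let $p_i(a,b)$ be the squared distance from $b$ to the key in slot $i$ of $a$, or zero if that slot is empty.

*Models.* For $0\le k\le k_{\max}$, let $f_k$ be the function on the integers with period $2H+1$ given by

$$f_k(k+j)=\delta(k+j)-\epsilon j\quad(|j|\le H,\ j\ne D),\qquad f_k(k+D)=\delta(k-H).$$

Its values lie in $[\delta(k-H),\delta(k+H)]$, and it is minimized at $k+D$. The models are as follows.

| Model | Value of an arm $a$ of depth $x$ | Designated minimizer |
|---|---|---|
| Genuine $(b_1,b_2)$ | $\delta x+p_1(a,b_1)+p_2(a,b_2)$ | top arm $(b_1,b_2)$ |
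| Decoy $(i,b,k)$ | $f_k(x)+p_i(a,b)$ | stair arm of depth $k+D$ with $b$ in slot $i$ |

The prior spreads mass $W^{-2}$ uniformly over the decoys and the rest uniformly over the genuine models. All values lie in an interval of length $2+2\delta H<3$.

The values are linear in $42D+6$ features. Each slot uses $D+2$ of them, the depth uses one, and the indicators of its residue modulo $2H+1$ use the rest.

We will need

$$|f_k(x)-\delta x|\ge\epsilon|x-k|,\quad\text{with equality if }|x-k|\le H\text{ and }x\ne k+D.\tag{3}$$

To see this, write $x-k=j+w(2H+1)$ with $|j|\le H$. If $j\ne D$, then

$$\delta x-f_k(x)=\epsilon(x-k)+(\delta-\epsilon)w(2H+1),$$

and the two terms never have opposite signs. If $j=D$, then $\delta x-f_k(x)=\delta(x-k+H)$. In that case $x-k>0$ or $x-k\le-3H/2$, so the absolute value is at least $\delta|x-k|/3$. This proves (3).

*The typical trajectory.* Suppose $\theta=(b_1,b_2)$ is genuine. Call an arm or a model *wrong* if it has a key other than $b_i$ in some slot $i$. For $t>W$, let $\bar x_t$ be the mean depth in the buffer and put $m_t=\min\{\bar x_t,k_{\max}\}$. Note that $0\le\bar x_t-m_t\le D$. Call a decoy $(i,b_i,k)$ *regular at $t$* if $|k-m_t|\le D/2$.

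We show that, with probability $1-o(1)$, $\theta$ is genuine and the following hold up to round $W^{cd}$.

- (a) The first $n$ samples are genuine, and at least $n/2$ of them equal $\theta$.
- (b) For $n<t\le W$, the sample is $\theta$.
- (c) For $W<t\le W+n$, the sample is $\theta$ or a regular decoy.
- (d) For $t>W+n$, the sample is a regular decoy.

In the first $W$ rounds each sample has law $\pi$. So, with probability $1-o(1)$, neither $\theta$ nor any of these samples is a decoy. Each wrong play costs at least $\gamma$. By Theorem 1 and Markov's inequality, the probability that $\theta$ is genuine and more than half of the first $n$ plays are wrong is at most $Cd\log W/(\gamma\sqrt n)=o(1)$. This gives (a).

Condition on a genuine $\theta$, put $\eta=10^{-4}$, and let $v_k=(f_k(x_u)-\delta x_u)_{u\in I_t}$, where $x_u$ is the depth played in round $u$. We use three events, each determined before round $t$.

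- (E1) Every model has $\langle\zeta,h_t\rangle\le\frac14\|h_t\|^2+8\Lambda$. There are at most $2N^2$ models, so (F1) bounds the failure probability by $2N^{-2}$.
- (E2) Every $k$ has $|\langle\zeta,v_k\rangle|\le\eta(\|v_k\|^2+A)$. By (F1) with $\lambda=\pm2\eta$, this fails with probability at most $We^{-2\eta^2A}$.
- (E3) If $t>W$, each value occurs at least $W/8$ times among the last $\lfloor W/2\rfloor$ of the following coins.

The coin of round $u$ is the slot of the sample if the buffer contains no wrong play and the sample is a decoy that is not wrong. Otherwise it is a fresh fair coin. Without wrong plays, $(1,b_1,k)$ and $(2,b_2,k)$ agree on the buffer and have equal posterior mass. So the coins are independent and fair, and Hoeffding's inequality shows that (E3) fails with probability $e^{-\Omega(W)}$.

Fix $t>n$. Assume (E1) to (E3), and that (a) to (d) hold before round $t$. We bound the posterior mass of the samples forbidden at $t$.

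*Step 1: wrong models.* If $t\le7W/4$, then by (a) and (b) the buffer holds at least $n/2$ plays of the optimal arm. A wrong model errs on each by at least $\gamma-\delta H\ge\gamma/2$.

If $t>7W/4$, then by (d) and (E3) the buffer holds at least $W/8$ disjoint pairs of correct stair plays, one for each slot. A wrong genuine model errs by at least $\gamma$ on one member of each pair. Step 2 below shows that the depths in the buffer have spread at most $17D$. So the two errors of a wrong decoy on a pair differ by at least $\gamma-2\delta H-17\delta D\ge\gamma/2$.

In all cases $\|h_t\|^2\ge n\gamma^2/8\ge48\Lambda$, and (E1) gives $\ell_t\le-4\Lambda$. Since $\pi(\theta)\ge N^{-2}/2$ and $\ell_t(\theta)=0$, wrong models have total posterior mass at most $2N^{-2}$. Decoys have already been excluded from the first $W$ rounds, so this handles (b). From now on let $t>W$.

*Step 2: the depths stay close together.* Through round $W+n$, all depths lie in $[0,2D]$. Indeed, they are zero through round $W$. After that, inductively, $\bar x_u\le2Dn/W\le D/2$ and $x_u\le\bar x_u+3D/2$.

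In later rounds, (d) gives $x_u-\bar x_u\in[-D/2,3D/2]$. By Lemma 3 the buffer has spread at most $6eD<17D$.

*Step 3: irregular decoys.* Let $\mathrm{Var}$ be the empirical variance of the depths in the buffer, and put

$$B=\big(\mathrm{Var}+(\bar x_t-m_t)^2\big)/D^2\le74.$$

The point $m_t$ is the projection of $\bar x_t$ onto $[0,k_{\max}]$. So (3) and $A=W\epsilon^2D^2$ give

$$\|v_k\|^2\ge W\epsilon^2\big(\mathrm{Var}+(k-\bar x_t)^2\big)\ge(B+0.25)A\qquad\text{if }|k-m_t|>D/2.\tag{4}$$

At least $D/200$ admissible values of $k$ lie within $D/100$ of $m_t$. For one of them, $k^*$, the depth $k^*+D$ occurs at most $200W/D$ times in the buffer. Every depth in the buffer is within $H$ of $k^*$, and the error at depth $k^*+D$ has size $21\delta D$. The equality case of (3) gives

$$\|v_{k^*}\|^2\le(B+0.0201)A+\frac{200W}{D}(21\delta D)^2\le(B+0.05)A.\tag{5}$$

The decoy $(i,b_i,k)$ has $h_t=v_k-p$. Here $p_u\in[0,1]$ is the penalty in the other slot, which does not depend on $k$. Thus

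$$\ell_t(i,b_i,k)=\kappa_i+\langle\zeta+p,v_k\rangle-\tfrac12\|v_k\|^2,$$

where $\kappa_i$ is independent of $k$ and vanishes when $p=0$.

If $p\ne0$, then $t\le W+n$. In that case $p$ is supported on at most $n$ plays of depth zero, and at least $W/2$ plays in the buffer have depth zero. Therefore, for large $d$,

$$|\langle p,v_k\rangle|\le n\sqrt{2/W}\,\|v_k\|\le\|v_k\|\le\eta(\|v_k\|^2+A).$$

Together with (E2), this yields

$$\big|\ell_t(i,b_i,k)-\kappa_i+\tfrac12\|v_k\|^2\big|\le2\eta(\|v_k\|^2+A).\tag{6}$$

By (4), (5) and (6), whenever $|k-m_t|>D/2$,

$$\ell_t(i,b_i,k)-\ell_t(i,b_i,k^*)\le(-0.1+301\eta)A\le-A/20.$$

Decoys have equal prior mass. So those that are neither wrong nor regular have total posterior mass at most $We^{-A/20}$.

*Step 4: the truth.* For $t>W+n$ the buffer contains no wrong play. Then $\kappa_i=0$, and (5) and (6) give $\ell_t(i,b_i,k^*)\ge-38A$. This decoy has prior mass at least $W^{-3}/N$, while $\pi(\theta)\le N^{-2}$. Hence

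$$\rho_t(\theta)\le W^3N^{-1}e^{38A}=W^3e^{-2A}.$$

*Conclusion.* Since $A\asymp d\log W$, the failure probabilities of (E1) to (E3) and the forbidden masses sum to at most $W^{-c_1d}$ per round, for an absolute $c_1>0$ and large $d$. Take $c\le c_1/2$. A union bound over the first failing round establishes (a) to (d), and with them part (i).

Split the rounds after $W+n$ into blocks of length $W$. By (d),

$$x_t\ge\min\{\bar x_t,k_{\max}\}+D/2.$$

By induction, every depth in the $j$th block is at least $\min\{jD/2,k_{\max}\}$. If $T\ge2W$, every round $t\ge3T/4$ lies in a block with $j\ge T/(5W)$. There $g_t=\delta x_t$, and $\delta k_{\max}\ge\frac12$. So the typical trajectory has

$$\mathrm{Regret}_T\ \ge\ \frac T4\min\Big\{\frac{\delta DT}{10W},\ \frac12\Big\}.$$

Since $\delta D\asymp d\sqrt{\log W/W}$, part (ii) follows after decreasing $c$ and then enlarging $d_0$.

Finally we make the minimizers unique. Give the arms distinct real labels $z_a$, and add $\iota(z_a-z_{a^\star(\vartheta)})^2$ to $\mu_a(\vartheta)$. This uses three more features, and $42D+9\le d-2$ for large $d$. As $\iota\downarrow0$, the law of the first $W^{cd}$ rounds converges in total variation to the one just analyzed. Both conclusions therefore hold for small $\iota>0$. ■

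## C LIMITATIONS

Theorem 2 is a worst case statement about exact sampling. It uses a designed prior, a large pool, and interventions that reweight every pair. Its constant $d_0$ is very large, so it makes no prediction about the rank three experiments of the source paper, and we report no experiments of our own. The lower bound does not cover horizons beyond $W^{cd}$, and a factor $\sqrt{\log W}$ separates it from the upper bound. Whether rolling is safe under a rotation invariant prior remains open.
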